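# A SHORT PROOF OF THE CHEN–ZHAO THEOREM ON THE INTEGRATED AND MEAN-INTEGRATED r-th ORDER ERROR OF HISTOGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f_n$ be the histogram of $n$ independent observations with density $f$ on $\mathbb R^d$, built on a nonrandom grid of congruent rectangles of volume $v_n$, and let $1\le r<\infty$. Chen and Zhao (1987) showed that $\int|f_n-f|^r$ tends to zero almost surely and in mean if $f\in L^r$, the sides of the rectangles shrink to zero, and $nv_n\to\infty$. They also gave a converse. We give a short elementary proof of both directions. Its main step is one fourth moment computation for independent Poisson variables, which serves for every $r$, every $d$ and both modes of convergence.

One clause of the converse says that all sides must shrink unless $f$ is a step function on a grid. This clause is false as stated when $d\ge2$. We prove it for $d=1$ and for sides of comparable length, and we give its correct general form.

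*Key words:* consistency, density estimation, histogram, Poissonization.

---

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$ with common density $f$, and fix a real number $r\ge1$. The accuracy of an estimate $f_n$ based on $X_1,\dots,X_n$ may be measured by its integrated and mean-integrated $r$-th order errors

$$m_{nr}=\int|f_n(x)-f(x)|^r\,dx,\qquad M_{nr}=E\,m_{nr}. \tag{1}$$

For histograms, Abou-Jaoude [1], [2] determined when these errors tend to zero in the case $r=1$ (see also [7]). Chen and Zhao [4] treated all $r\ge1$, and data-based partitions were then studied in [11]. The proof in [4] is written for $d=1$. It uses two inductions on $r$, maximal and Rosenthal inequalities for martingales, and, for $r=1$, a separate argument resting on a lemma of Devroye [5].

Concentration inequalities offer another route. The bounded difference method (see [6]) is quick for $r<2$. However, its tail bound $2\exp(-c\varepsilon^2nv_n^{2-2/r})$, where $v_n$ is the cell volume, need not be summable for $r\ge2$. Exponential bounds for all $r$ are given by Goldenshluger and Lepski [8], and rest on the inequalities of Talagrand and Rosenthal. Mason [9] obtains related moment bounds for kernel estimates from Banach space inequalities and Poissonization.

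The proof below needs no martingale, no induction and no concentration inequality. If the cell counts are replaced by independent Poisson variables, the random part of the error becomes a sum of independent terms, and $\int f^r<\infty$ makes its fourth central moment $O(n^{-2})$. Returning to the true counts costs a factor of order $\sqrt n$, and $n^{-3/2}$ is still summable.

The devices themselves are old. Poissonization of cell counts appears in [5] and [3], the transfer at cost $\sqrt n$ is standard in occupancy problems [10, Section 5.4], and the use of fourth moments goes back to Cantelli's strong law. Part (A) below is the usual approximation argument. The use of empty cells in (C) is familiar from the $L_1$ theory [7], and the passage to a limiting grid in (D) follows [4]. Our contribution is the combination in (B), which we have not seen elsewhere, together with a shorter and corrected converse. No result of the works cited is used in the proof.

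Choose nonrandom numbers $a_{jn}\in\mathbb R$ and $h_{jn}>0$, $j=1,\dots,d$. The $n$-th *grid* consists of the cells

$$\prod_{j=1}^d\,[\,a_{jn}+c_jh_{jn},\ a_{jn}+(c_j+1)h_{jn}),\qquad (c_1,\dots,c_d)\in\mathbb Z^d .$$

We list them as $\Delta_1,\Delta_2,\dots$, suppressing $n$. Each has volume $v_n=h_{1n}\cdots h_{dn}$. If $N_\ell$ of the points $X_1,\dots,X_n$ lie in $\Delta_\ell$, the histogram is

$$f_n(x)=N_\ell/(nv_n),\qquad x\in\Delta_\ell. \tag{2}$$

Call $f$ a *grid function* if it is almost everywhere constant on each cell of some fixed grid. Call $f$ *gridded in $x_j$* if there are $a\in\mathbb R$, $h>0$ and a version of $f$ which, for any fixed values of the other coordinates, is constant in $x_j$ on each interval $(a+kh,\,a+(k+1)h)$, $k\in\mathbb Z$. For $d=1$ the two notions coincide.

**Theorem.** *Let $d\ge1$ and $r\ge1$, and let $f_n$ be given by (2).*

*(i) If*

$$\int f^r(x)\,dx<\infty, \tag{3}$$

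$$\max_{1\le j\le d}h_{jn}\to0, \tag{4}$$

$$nv_n\to\infty, \tag{5}$$

*then*

$$m_{nr}\to0\quad\text{a.s.}, \tag{6}$$

$$M_{nr}\to0. \tag{7}$$

*(ii) Conversely, suppose that (6) or (7) holds. Then (3) and (5) hold. Moreover:*

- *If $f$ is not gridded in $x_j$, then $h_{jn}\to0$. Hence (4) holds if $f$ is gridded in no coordinate.*
- *If $f$ is not a grid function, then $\min_jh_{jn}\to0$. Hence (4) holds for such $f$ when $d=1$, and more generally when the ratios $h_{in}/h_{jn}$ are bounded.*

*(iii) For every density $f$, each of (6) and (7) is equivalent to the conjunction of (3), (5) and*

$$\int|Ef_n(x)-f(x)|^r\,dx\to0. \tag{8}$$

Parts (i) and (ii) are the theorem of [4], with one change. In [4], (4) is said to be necessary in every dimension whenever $f$ is not a grid function. The Remark at the end shows that this is false for $d\ge2$, and that the exceptions allowed in (ii) cannot be removed.

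**Proof.** Write $\|\cdot\|$ for the norm of $L^r(\mathbb R^d)$. Let $T_n$ be the operator that replaces a function on each cell by its average over that cell. By Jensen's inequality,

$$\|T_ng\|\le\|g\|,\qquad g\in L^r. \tag{9}$$

Put

$$p_\ell=\int_{\Delta_\ell}f,\qquad \lambda_\ell=np_\ell,\qquad \bar f_n=Ef_n=T_nf,$$

so that $\lambda_\ell=nv_n\bar f_n(x)$ for $x\in\Delta_\ell$. The letter $C$ stands for constants that depend only on $r$ and $\|f\|$.

There are four parts. Parts (A) and (B) give (i), parts (B) and (C) give (iii), and parts (C) and (D) give (ii).

### (A). Sufficiency of (3), (4) for (8)

Let $g$ be continuous with compact support. By (4), $T_ng\to g$ uniformly, and the supports stay in a fixed bounded set. Hence $\|T_ng-g\|\to0$, and (9) gives

$$\limsup_{n}\|T_nf-f\|\le2\|f-g\|.$$

Such functions $g$ are dense in $L^r$, so (8) follows.

### (B). Sufficiency of (3), (5), (8) for (6) and (7)

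Take $n$ so large that $nv_n\ge1$, and put $b=n(nv_n)^{r-1}$, so that $b\ge n$. By (8) and the triangle inequality, it is enough to show that

$$W_n=\|f_n-\bar f_n\|^r=b^{-1}\sum_\ell|N_\ell-\lambda_\ell|^r$$

tends to zero almost surely and in mean. By (3) and (9),

$$\sum_\ell\lambda_\ell=n\le b,\qquad \sum_\ell\lambda_\ell^r=b\|\bar f_n\|^r\le Cb,\qquad \sum_\ell\lambda_\ell^{2r}\le\Big(\sum_\ell\lambda_\ell^r\Big)^2\le Cb^2. \tag{10}$$

A Poisson variable $\Pi$ with mean $\lambda$ satisfies, for each $s\ge1$,

$$E|\Pi-\lambda|^s\le\begin{cases}C_s\lambda,&\lambda\le1,\\ C_s\lambda^{s/2},&\lambda\ge1.\end{cases} \tag{11}$$

Indeed, for $\lambda\le1$ the left side is at most $\lambda+\lambda\sum_{k\ge1}k^s/k!$. For $\lambda\ge1$, put $U=(\Pi-\lambda)/\sqrt\lambda$ and $\theta=\pm\lambda^{-1/2}$. Then $Ee^{\pm U}=\exp\{\lambda(e^\theta-1-\theta)\}\le e^{\lambda\theta^2}=e$, while $|U|^s\le C_s(e^U+e^{-U})$.

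Now let $\Pi_1,\Pi_2,\dots$ be independent Poisson variables with means $\lambda_1,\lambda_2,\dots$, and set

$$Y_\ell=|\Pi_\ell-\lambda_\ell|^r,\qquad W_n^*=b^{-1}\sum_\ell Y_\ell,\qquad \mu_n=EW_n^*.$$

*The mean.* Fix $K\ge1$. By (11), $EY_\ell\le CK^{-r/2}\lambda_\ell^r$ if $\lambda_\ell>K$, and $EY_\ell\le CK^{r/2}\lambda_\ell$ if $\lambda_\ell\le K$. So (10) gives

$$\mu_n\le CK^{-r/2}+CK^{r/2}\sum_{\lambda_\ell\le K}p_\ell=CK^{-r/2}+CK^{r/2}\,P\{nv_n\bar f_n(X_1)\le K\}.$$

By (8), $\bar f_n\to f$ in Lebesgue measure. Since $X_1$ has a density, $\bar f_n(X_1)\to f(X_1)$ in probability. Also $f(X_1)>0$ a.s., so by (5) the last probability tends to zero. As $K$ is arbitrary,

$$\mu_n\to0. \tag{12}$$

*The fourth moment.* By (11) with $s=2r$ and $s=4r$, and by (10),

$$\sum_\ell EY_\ell^2\le C\sum_\ell(\lambda_\ell+\lambda_\ell^r)\le Cb,\qquad \sum_\ell EY_\ell^4\le C\sum_\ell(\lambda_\ell+\lambda_\ell^{2r})\le Cb^2 .$$

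Expanding the fourth power of a sum of independent centered variables, we get

$$E(W_n^*-\mu_n)^4\le b^{-4}\Big\{16\sum_\ell EY_\ell^4+3\Big(\sum_\ell EY_\ell^2\Big)^2\Big\}\le Cb^{-2}\le Cn^{-2}. \tag{13}$$

(The expansion is made for finite sums. Fatou's lemma extends the bound to the series, which converges a.s. because $\mu_n<\infty$.)

*Return to the sample.* The total $S=\sum_\ell\Pi_\ell$ is Poisson with mean $n$. For nonnegative integers $k_\ell$ with sum $n$,

$$P\{\Pi_\ell=k_\ell\text{ for all }\ell\}=\frac{e^{-n}n^n}{n!}\cdot n!\prod_\ell\frac{p_\ell^{k_\ell}}{k_\ell!}=P\{S=n\}\,P\{N_\ell=k_\ell\text{ for all }\ell\}.$$

Thus the law of $W_n$ is the conditional law of $W_n^*$ given $S=n$. By Stirling's formula, $1/P\{S=n\}\le C\sqrt n$. Hence (13) yields

$$E(W_n-\mu_n)^4\le\frac{E(W_n^*-\mu_n)^4}{P\{S=n\}}\le Cn^{-3/2}. \tag{14}$$

The right side is summable in $n$, so $W_n-\mu_n\to0$ both almost surely and in mean. With (12), this proves (6) and (7).

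### (C). Necessity of (3), (8), (5)

Either of (6) and (7) implies that $m_{nr}\to0$ in probability, and we use nothing more.

Each $f_n$ is a bounded density, so it belongs to $L^r$. Since $\|f_n-f\|$ is finite for some $n$ and some sample, (3) holds. Next, $T_nf_n=f_n$, so by (9)

$$\|\bar f_n-f\|\le\|T_n(f-f_n)\|+\|f_n-f\|\le2m_{nr}^{1/r}.$$

The left side is nonrandom, and (8) follows.

To obtain (5), consider the error committed on the empty cells,

$$Z_n=\int_{\{f_n=0\}}f^r\le\min\Big(m_{nr},\int f^r\Big).$$

By bounded convergence, $EZ_n\to0$. If (5) fails, then by (8) there is a subsequence along which $nv_n\to u\in[0,\infty)$ and $\bar f_n\to f$ almost everywhere. The cell containing $x$ is empty with probability $(1-v_n\bar f_n(x))^n$. Along the subsequence, dominated convergence therefore gives

$$EZ_n=\int f^r(1-v_n\bar f_n)^n\ \longrightarrow\ \int f^re^{-uf}>0,$$

a contradiction.

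### (D). Necessity of (4)

By (C), we have (8). Let $J$ be a nonempty set of coordinates, and suppose that $\min_{j\in J}h_{jn}$ does not tend to zero. Pass to a subsequence along which this minimum is bounded away from zero and $\bar f_n\to f$ almost everywhere.

Each $h_{jn}$ is bounded above along this subsequence. Indeed, the $j$-th marginal of $\bar f_n$ is a density that is constant on intervals of length $h_{jn}$, so it is at most $1/h_{jn}$. If $h_{jn}$ were unbounded, Fatou's lemma would give

$$\int_{\{|x_j|\le R\}}f\le\liminf_n 2R/h_{jn}=0$$

for every $R$, which is impossible.

We may take $0\le a_{jn}<h_{jn}$ without changing the grids. Along a further subsequence, then, $h_{jn}\to h_j\in(0,\infty)$ and $a_{jn}\to a_j$ for all $j\in J$. Let $g=\liminf\bar f_n$ along this last subsequence, so that $g=f$ almost everywhere.

Suppose that $x$ and $y$ agree in the coordinates outside $J$, and that for each $j\in J$ the numbers $x_j,y_j$ lie in a common interval $(a_j+k_jh_j,\,a_j+(k_j+1)h_j)$, $k_j\in\mathbb Z$. Then $x$ and $y$ eventually lie in the same cell, so $g(x)=g(y)$.

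For $J=\{j\}$, this says that $f$ is gridded in $x_j$. For $J=\{1,\dots,d\}$, it says that $f$ is a grid function. These are the contrapositives of the last two assertions of (ii), and the Theorem is proved. ∎

**Remark.** Let $f\in L^r$ be gridded in $x_j$, with parameters $a$ and $h$. Take $a_{jn}=a$, $h_{jn}=h$, and $h_{in}=n^{-1/d}$ for $i\ne j$. Then $nv_n=hn^{1/d}\to\infty$. Also $T_nf=T_n'f$ almost everywhere, where $T_n'$ averages only in the coordinates other than $x_j$. The argument of (A) applies to $T_n'$ and gives (8). By (iii), both (6) and (7) hold, although $h_{jn}\not\to0$. So among densities in $L^r$, those gridded in some coordinate are exactly the ones for which (4) is not necessary.

For $d\ge2$, such a density need not be a grid function. An example is $f(x)=2x_2$ on $[0,1)^d$, with $f=0$ elsewhere, which is gridded in $x_1$. It is a counterexample to the last clause of the theorem as stated in [4].
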